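\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\D}{\mathcal{D}_\Delta}
\newcommand{\OO}{\mathcal{O}}

\title{A Short Convergence Proof for Extremum Seeking via Monitoring Functions: Global Reaching and Semi-Global $\OO(r)$ Oscillations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the convergence theorem of Aminde, Oliveira and Hsu for extremum seeking with a monitoring function of threshold $r$, applied to uncertain nonlinear plants of relative degree one. We give a short proof that examines two consecutive switchings at a time. Global finite-time reaching of a vicinity of the maximizer is proved as originally stated. The remaining assertions, boundedness and residual oscillations of order $\OO(r)$, are false as literally stated. We prove them for the same controller when the gradient lower bound is proportional to $\sqrt r$, the reference eventually exceeds the maximum, the auxiliary gain is bounded, and the input coefficient is bounded in time. The threshold $r$ must be small, and how small depends on the initial state when the plant has internal dynamics. Counterexamples show that none of these qualifications can simply be dropped. If the monitoring function is modified to hold the best past error, and the auxiliary gain is bounded, the original conclusions hold globally under the original plant assumptions.
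\end{abstract}

\section{Introduction}

The task of extremum seeking control (ESC) is to bring a plant to the peak of a performance map of which only the current value can be measured. Schemes based on periodic perturbations have local \cite{KW} and semi-global practical \cite{TNM} guarantees. Sliding mode schemes \cite{KU,OPH12} make the output chase an increasing reference, and must then cope with a control direction that is unknown and reverses at the peak.

Monitoring functions were developed to find an unknown control direction in tracking problems \cite{OPNH,YHCL,OPH10}. Aminde, Oliveira and Hsu adapted them to ESC in \cite{AOH}, with a preliminary version in \cite{AOH13}. Their main result \cite[Theorem~1]{AOH} asserts that (i) a vicinity $\D$ of the maximizer is reached in finite time from every initial state, and (ii) if the gradient lower bound $L_\Phi$ is small enough, the residual oscillations can be made $\OO(r)$, with all signals bounded when the reference is saturated. Their proof first shows that a growing auxiliary gain dominates the observer transient, that the correct direction is found, and that the tracking error vanishes in finite time. It then estimates the size and duration of the excursions from $\D$, case by case.

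In this paper, those steps are replaced by one observation. Outside $\D$, one of any two consecutive control directions is correct, and a correct direction can be abandoned only by using up an amount $r$ of an integrable transient. This gives (i) in a few lines. It also gives a scalar recursion, from which boundedness and the $\OO(r)$ estimate follow together. No sliding mode has to be established, and no result of \cite{AOH} is used.

Assertion (ii) cannot be proved in its literal form, because that form is false. Already for $\dot z=u$, $y=-z^2$, the oscillations become arbitrarily large as $L_\Phi\to0$. Theorem~\ref{thm:main} therefore contains (i) in full and a corrected, semi-global form of (ii), both for the controller of \cite{AOH}. Section~\ref{sec:ex} gives a counterexample for each correction. Theorem~\ref{thm:peak} recovers the global form of (ii) by changing the monitoring function. The extensions in \cite{AOH} to local extrema and to higher relative degree are not considered.

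Several ingredients have precedents. Charging each switching to the growth of an auxiliary signal is familiar from hysteresis switching in adaptive control \cite{MMG,HLM}. The modification in Theorem~\ref{thm:peak} is the peak-holding principle of Draper and Li \cite{DL}; see also \cite{TS}. The closest recent analysis is \cite{AORH}, which treats a different controller, based on a periodic switching function and cyclic search. It also uses a cycle-by-cycle descent, a saturation level strictly above the maximum, and a square-root relation between the vicinity and the switching parameter.

\section{Preliminaries and problem formulation}

Solutions are understood in the sense of Filippov \cite{F}, and all statements apply to every maximal solution. Such a solution is defined on $[0,t_M)$, where $t_M$ is finite only if the state escapes or the switching times accumulate. A function of state and time is called \emph{bounded in $t$} if it is bounded, uniformly in $t\ge0$, on each bounded set of states.

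The plant is
\begin{equation}\label{plant}
\dot\eta=\phi_0(\eta,z,t),\qquad \dot z=\phi_1(\eta,z,t)+\phi_2(\eta,z,t)u,\qquad y=\Phi(z),
\end{equation}
with unmeasured $\eta\in\mathbb R^{n-1}$ and measured $z,y\in\mathbb R$. The $\phi_i$ are locally bounded, locally Lipschitz in $(\eta,z)$ and piecewise continuous in $t$, and $\Phi$ is $C^2$. The assumptions are those of \cite{AOH}.

\medskip\noindent
\textbf{(A1)} (\emph{Uncertainties}): The unknown parameters range over a compact set.

\smallskip\noindent
\textbf{(A2)} (\emph{Relative degree one}): $|\phi_2|\ge\underline\phi_2>0$, and $\phi_2$ has a fixed unknown sign. (The fixed sign is automatic for continuous $\phi_2$ and is tacit in \cite{AOH}.)

\smallskip\noindent
\textbf{(A3)} (\emph{Cost function}): $\Phi$ has a unique maximizer $z^*$, with value $y^*$ and $\Phi''(z^*)<0$. For each $\Delta>0$ there is $L_\Phi>0$ such that $|\Phi'|\ge L_\Phi$ outside $\D:=\{z:|z-z^*|<\Delta/2\}$.

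\smallskip\noindent
\textbf{(A4)} (\emph{Norm observability}): A known filter $\dot{\bar\eta}=-\lambda_0\bar\eta+\varphi_0(z,t)$, $\lambda_0>0$, satisfies $\|\eta\|\le|\bar\eta|+\Psi_0(|\bar\eta(0)|+\|\eta(0)\|)\ee^{-\lambda_0t}$ for some $\Psi_0\in\mathcal K$.

\smallskip\noindent
\textbf{(A5)} (\emph{Domination functions}): $|\phi_1|\le\alpha_1(\|\eta\|)+\varphi_1(z,t)$ and $|\Phi'(z)|\le\bar\Phi(|z|)$, where $\alpha_1,\varphi_1,\bar\Phi$ are known, $\alpha_1\in\mathcal K_\infty$ is locally Lipschitz and $\bar\Phi$ is continuous.

\medskip
Here $\varphi_0,\varphi_1\ge0$ are continuous in $z$, and piecewise continuous and bounded in $t$. The requirement $\bar\Phi\in\mathcal K_\infty$ of \cite{AOH} is not needed. Assumption (A1) serves only to make the bounds available to the designer. When $n=1$, both $\eta$ and $\bar\eta$ are absent.

By (A3), $\Phi(z)\to-\infty$ as $|z|\to\infty$. By (A3) and Taylor's formula, there are $m,M>0$ with
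\begin{equation}\label{mM}
|\Phi'(z)|\ge m\min\{1,|z-z^*|\}\ \text{ for all }z,\qquad y^*-\Phi(z)\le M|z-z^*|^2\ \text{ for }|z-z^*|\le1 .
\end{equation}
Thus, for $\Delta\le2$, every positive $L_\Phi\le m\Delta/2$ is admissible in (A3). The high frequency gain is $k_p:=\Phi'\phi_2$. The design uses a constant $0<\underline k_p\le\underline\phi_2L_\Phi$, so that $|k_p|\ge\underline k_p$ outside $\D$.

\section{Output-feedback extremum seeking via monitoring function}

The control law, tracking error and reference are
\begin{equation}\label{law}
u=-\sigma\rho\sgn(e),\qquad e=y-y_m,\qquad y_m(t)=\min\{y_{m0}+k_mt,\ Y\},
\end{equation}
where $k_m>0$ and $y^*\le Y\le\infty$. The value $Y=\infty$ gives the unsaturated ramp. The sign $\sigma=\pm1$ is initially arbitrary and is reversed at each switching time $t_1,t_2,\dots$

\subsection{Monitoring and Modulation Functions}

Let $\lambda,r>0$ and $t_0=0$. The monitoring function is
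\begin{equation}\label{mon}
\varphi_m(t)=|e(t_k)|\ee^{-\lambda(t-t_k)}+r,\qquad t\in[t_k,t_{k+1}),
\end{equation}
where $t_{k+1}$ is the first time after $t_k$ at which $|e|$ equals the right-hand side. We call this interval a \emph{phase}. If there is no such time, the phase lasts until $t_M$. By construction $|e|\le\varphi_m$, and iterating the equality at the switching times gives
\begin{equation}\label{count}
|e(t_k)|\ge r\sum_{j=1}^k\ee^{-\lambda(t_k-t_j)} .
\end{equation}

The modulation function is
\begin{equation}\label{rho}
\rho=\frac{\bar\phi_1\bar\Phi+\bar\Phi^2+k_m+\lambda|e|}{\underline k_p}+\Pi+\delta,\qquad \bar\phi_1:=\alpha_1(2|\bar\eta|)+\varphi_1(z,t),
\end{equation}
with $\delta>0$. The auxiliary gain is $\Pi=a(k)\ee^{-t/a(k)}$, for a positive increasing unbounded sequence $a(k)$. A remark in \cite{AOH} prescribes resetting the counter $k$ in this term to keep it from growing. We allow $\Pi$ with or without resets, and also $\Pi\equiv0$. We say that \emph{$\Pi$ is bounded} if it has an upper bound independent of $r$ and of the solution, as happens when the counter is reset on reaching a fixed value.

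\subsection{Error Dynamics}

Let $R\ge|z(0)|+\|\eta(0)\|+|\bar\eta(0)|$ and put
\[
\pi(t):=\alpha_1\big(2\Psi_0(R)\ee^{-\lambda_0t}\big)^2\qquad(\pi:=0\text{ if }n=1).
\]
This function decays exponentially, because $\alpha_1$ is locally Lipschitz and $\alpha_1(0)=0$. Since $\alpha_1(s+s')\le\alpha_1(2s)+\alpha_1(2s')$, assumptions (A4) and (A5) give $|\phi_1|\le\bar\phi_1+\sqrt{\pi(t)}$. Hence $|\Phi'\phi_1|\le\bar\phi_1\bar\Phi+\bar\Phi^2+\pi(t)$. The two terms of $\dot y=\Phi'\phi_1+k_pu$ are therefore related by
\begin{equation}\label{dom}
|k_p|\rho-|\Phi'\phi_1|\ \ge\ k_m+\lambda|e|-\pi(t),\qquad z\notin\D .
\end{equation}

\begin{proposition}\label{prop}
Consider the plant \eqref{plant} under (A1)--(A5), with the controller \eqref{law}, \eqref{mon}, \eqref{rho}.

\textbf{(a)} If the switching $t_{k+2}$ occurs and $z\notin\D$ on $[t_k,t_{k+2}]$, then $\int_{t_k}^{t_{k+2}}\pi\,dt\ge r$.

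\textbf{(b)} As long as $y^*-y$ has not exceeded a constant $B$, the states $z,\eta,\bar\eta$ obey a bound that depends on $B$ and $R$ but not on $r$ or $\underline k_p$. If $y$ is bounded on $[0,t_M)$, then $t_M=\infty$.
\end{proposition}

\noindent\textbf{Proof:} (a) The sign of $k_p$ is constant on $[t_k,t_{k+2}]$, so $\sigma k_p>0$ in one of the two phases, say $[t_j,t_{j+1})$. In that phase, \eqref{dom} and $|\dot y_m|\le k_m$ give
\begin{equation}\label{decay}
\tfrac{d}{dt}|e|\le-\lambda|e|+\pi(t)\qquad\text{almost everywhere.}
\end{equation}
This includes the set where $e=0$, since $\frac d{dt}|e|=0$ almost everywhere on it. Integrating,
\[
r=|e(t_{j+1})|-|e(t_j)|\ee^{-\lambda(t_{j+1}-t_j)}\le\int_{t_j}^{t_{j+1}}\pi\,dt .
\]

(b) The set $\{z:\Phi(z)\ge y^*-B\}$ is compact, and (A4) then bounds $\bar\eta$ and $\eta$. If $y$ is bounded, then $e$ is bounded on bounded time intervals, so \eqref{count} also excludes an accumulation of switchings. \hfill$\square$

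\subsection{Convergence Result}

\begin{theorem}\label{thm:main}
Consider the plant \eqref{plant} under (A1)--(A5), with the controller \eqref{law}, \eqref{mon}, \eqref{rho}.

\textbf{(i)} From every initial state, $z$ reaches $\D$ in finite time, and it returns to $\D$ after every departure.

\textbf{(ii)} Suppose also that $Y>y^*$, that $\Pi$ is bounded and that $\phi_2$ is bounded in $t$. Fix any $\theta>0$ and take $L_\Phi=\theta\sqrt r$, $\underline k_p=\underline\phi_2L_\Phi$. There is a constant $C$, and for each $R$ there is $r_0>0$, such that for $r\le r_0$ every solution with $|z(0)|+\|\eta(0)\|+|\bar\eta(0)|\le R$ has $t_M=\infty$ and
\[
\limsup_{t\to\infty}|y(t)-y^*|\le Cr .
\]
The signals $z,\eta,\bar\eta,y$ are bounded, and for $Y<\infty$ so are $y_m,e,\varphi_m,\rho,u$. If $n=1$, then $r_0$ does not depend on $R$.
\end{theorem}

\noindent\textbf{Proof:}

\smallskip\noindent\textbf{(i) Attractiveness of $\D$.}
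Suppose that $z\notin\D$ from some time on. Since $\pi$ is integrable, Proposition~\ref{prop}(a) allows only finitely many switchings. Then $e$ is bounded by \eqref{mon}. Hence $y$ is bounded, because $y_m(0)+e\le y\le y^*$, and so $t_M=\infty$. For large $t$ we have $y<y^*\le y_m$, so $k_pu=s|k_p|\rho$ with a constant sign $s$. By \eqref{dom}, $s\dot y\ge k_m-\pi(t)\ge k_m/2$ for large $t$. This contradicts the boundedness of $y$.

\smallskip\noindent\textbf{(ii) Oscillations of order $\OO(r)$.}
Put $c:=\min\{1,Y-y^*\}$ and
\[
V(t):=|e(t)|+y^*-y_m(t)+3\int_t^\infty\!\pi\,ds,\qquad b(t):=2\max\{0,\,y^*+c-y_m(t)\}+3\int_t^\infty\!\pi\,ds .
\]
The functions $V-|e|$ and $b$ are nonincreasing, and $b(t)\to0$. The definitions and the triangle inequality give
\begin{equation}\label{V}
y^*-y\le V\le y^*-y+b,\qquad\qquad V\ge b\ \Longrightarrow\ |e|\ge c .
\end{equation}

Let $B:=\max_{|z|\le R}(y^*-\Phi(z))+b(0)+3$. By Proposition~\ref{prop}(b), \eqref{rho} and the hypotheses, there is $K>0$, independent of $r\le1$, such that as long as $V$ has not exceeded $B$,
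\begin{equation}\label{speed}
|\dot z|\le K(1+|e|)/\sqrt r\qquad\text{whenever }|z-z^*|\le1 .
\end{equation}
Set $A:=\theta/m+18K/(\lambda c)$. Choose $r_0$ so that $r\le r_0$ implies
\[
A\sqrt r\le1,\qquad MA^2r\le1,\qquad 6r\le c .
\]
By \eqref{mM}, our $L_\Phi$ is admissible for $\Delta=2\theta\sqrt r/m$, and we use this $\Delta$. We claim that if $V\le B$ on $[0,t_{k+2}]$, then
\begin{equation}\label{rec}
V(t_{k+2})\le\max\big\{V(t_k)-r,\ \ (MA^2+2)r+b(t_k)\big\}.
\end{equation}

Write $E:=|e(t_k)|$ and $\tau:=t_{k+2}-t_k$. Applying \eqref{mon} twice gives
\begin{equation}\label{two}
V(t_{k+2})\le V(t_k)+2r-E(1-\ee^{-\lambda\tau})-3\int_{t_k}^{t_{k+2}}\pi\,dt .
\end{equation}
This proves \eqref{rec} when $V(t_k)\le MA^2r+b(t_k)$. Otherwise, \eqref{V} and \eqref{mM} give $E\ge c$ and $|z(t_k)-z^*|>A\sqrt r$, and it suffices to show that one of the two subtracted terms in \eqref{two} is at least $3r$. If $z$ avoids $\D$ on $[t_k,t_{k+2}]$, this is Proposition~\ref{prop}(a). If not, $z$ crosses the strip $\theta\sqrt r/m\le|z-z^*|\le A\sqrt r$, of width $18K\sqrt r/(\lambda c)$. Its speed there is at most $K(1+E+2r)/\sqrt r\le3KE/(c\sqrt r)$. Thus $\lambda\tau E\ge6r$, and
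\[
E(1-\ee^{-\lambda\tau})\ge\tfrac12\min\{E,\lambda\tau E\}\ge3r .
\]
This proves the claim.

Now $V(0)\le B-1$. During two phases, completed or not, $V$ rises by at most $2r\le1$. The second entry of the maximum in \eqref{rec} is at most $B-1$. By induction, $V(t_k)\le B-1$ for all even $k$, and $V\le B$ throughout. Proposition~\ref{prop}(b), \eqref{mon} and \eqref{rho} give $t_M=\infty$ and the stated boundedness.

Switching never stops, since otherwise $\limsup|e|\le r$, whereas $|e|\ge c>r$ for large $t$. As $b(t_k)\to0$, the recursion \eqref{rec} yields $\limsup_jV(t_{2j})\le(MA^2+2)r$. Therefore
\begin{equation}\label{final}
\limsup_{t\to\infty}\,(y^*-y)\le(MA^2+4)r .
\end{equation}

It remains to examine the dependence on $R$. If $n=1$, the constant $K$ in \eqref{speed}, and hence $r_0$, can be chosen independently of $R$. In general, \eqref{final} gives $y^*-y\le2$ for large $t$. By (A4), the states then eventually lie in a ball independent of $R$ and $r$. So \eqref{speed} eventually holds with a constant $K_\infty$ independent of both. Using $\min\{K,K_\infty\}$ in the proof of \eqref{rec} for large $k$, we obtain $C=M(\theta/m+18K_\infty/(\lambda c))^2+4$. \hfill$\square$

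\begin{remark}[The Auxiliary Gain]
No positive lower bound on $\Pi$ was used. This term and its reset mechanism can thus be omitted for plants of any order.
\end{remark}

\subsection{Global Result with a Peak-Holding Monitoring Function}

The proof in \cite{AOH} takes the error to change by less than $2r$ between an exit from $\D$ and the next switching. This presupposes that $\varphi_m-|e|$ is of order $r$ at the exit. However, $|e|$ may have fallen far below \eqref{mon} while $z$ was approaching the maximizer. The gap is at most $r$ if \eqref{mon} is replaced by
\begin{equation}\label{peak}
\varphi_m(t)=\min_{t_k\le s\le t}|e(s)|\ee^{-\lambda(t-s)}+r,\qquad t\in[t_k,t_{k+1}),
\end{equation}
with the same switching rule.

\begin{theorem}\label{thm:peak}
Consider the plant \eqref{plant} under (A1)--(A5), with the controller \eqref{law}, \eqref{rho}, the monitoring function \eqref{peak}, and $\Pi$ bounded. For every $r>0$ and every initial state, $t_M=\infty$, the vicinity $\D$ is reached in finite time, and
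\[
\limsup_{t\to\infty}|y(t)-y^*|\le\sup_{z\in\D}\,(y^*-\Phi(z))+3r .
\]
In particular, this upper limit is at most $(M+3)r$ whenever $L_\Phi\le m\min\{1,\sqrt r\}$. For $Y<\infty$, all the signals listed in Theorem~\ref{thm:main} are bounded.
\end{theorem}

\noindent\textbf{Proof:} Proposition~\ref{prop} remains valid. For (a), integrate \eqref{decay} from the time $s$ that attains the minimum in \eqref{peak} at $t_{j+1}$. For (b), bounded states and bounded $\Pi$ make $e$ Lipschitz on bounded time intervals. There, $r=|e(t_{j+1})|-|e(s)|\ee^{-\lambda(t_{j+1}-s)}$ is at most a constant times $t_{j+1}-t_j$, so switchings cannot accumulate. The proof of Theorem~\ref{thm:main}(i) now applies unchanged.

Let $z\notin\D$ on $[s,t]$, with $N$ switchings in $(s,t]$. Proposition~\ref{prop}(a), applied to disjoint pairs of phases, gives $Nr\le2r+2\int_s^t\pi$. The function \eqref{peak} is nonincreasing apart from a jump of $r$ at each switching, and $\varphi_m(s)\le|e(s)|+r$. Hence $|e(t)|\le|e(s)|+(N+1)r$. With $V$ and $b$ as above, for which \eqref{V} also holds when $c=0$,
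\[
y^*-y(t)\le V(t)\le V(s)+3r\le y^*-y(s)+b(s)+3r .
\]
Take the smallest such $s$, so that $s=0$ or $z(s)\in\partial\D$. This shows that $y$ is bounded, which gives $t_M=\infty$ and the bounds on the signals. Since $z$ keeps returning to $\D$, we have $s\to\infty$ as $t\to\infty$, and the estimate follows. For the particular case, take $\Delta=2\min\{1,\sqrt r\}$ and use \eqref{mM}. \hfill$\square$

\section{Counterexamples}\label{sec:ex}

This section is not needed for the preceding proofs. It shows why Theorem~\ref{thm:main}(ii) differs from the statement in \cite{AOH}. Each example uses the original monitoring function \eqref{mon}, a finite saturation level $Y\ge0$ reached at a time $t_s$, and a plant satisfying (A1)--(A5) with
\[
\dot z=\phi_2u,\qquad y=-z^2,\qquad \phi_2\ge\underline\phi_2=1,\qquad\bar\Phi(s)=2s,\qquad\varphi_1=0 .
\]

For $t\ge t_s$ we have $e=-z^2-Y$. This is negative except possibly on the null set $\{z=0\}$, which Filippov's definition disregards. Thus $\dot z=\sigma\phi_2\rho$, and $z$ is monotone between switchings. Let $I\subset[t_s,t_M)$ be a closed interval of length one, containing $N$ switchings, and let $Z:=\max_I|z|$. By \eqref{count}, $Nr\ee^{-\lambda}\le Y+Z^2$. The total variation of $z$ on $I$ is at most $2Z(N+1)$, so
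\begin{equation}\label{F}
\int_I\phi_2\rho\,dt\le F(Z):=2Z\Big(1+\frac{\ee^\lambda(Y+Z^2)}r\Big).
\end{equation}
In other words, fast motion forces a large amplitude. Put $Z_\infty:=\limsup_{t\to t_M}|z|$, so that $Z_\infty^2$ is the residual oscillation of $y$. If $t_M<\infty$, then $Z_\infty=\infty$ by Proposition~\ref{prop}(b). When bounding $Z_\infty$ from below, we may therefore assume $t_M=\infty$.

\begin{example}[Small $L_\Phi$, or saturation at $y^*$]
Let $\phi_2=1$ and $\Pi=0$. Since $\underline k_p\le L_\Phi$, \eqref{rho} and \eqref{F} give
\[
k_m/L_\Phi+\delta\le F(Z_\infty).
\]
For fixed $r$, it follows that $Z_\infty\to\infty$ as $L_\Phi\to0$. Next, let $r\to0$ with $k_m,\lambda,\delta,Y$ fixed. If $Z_\infty^2=\OO(r)$, then $F(Z_\infty)=\OO(\sqrt r+Y/\sqrt r)$. This forces $Y>0=y^*$, and it forces $L_\Phi$ to be at least a constant times $\sqrt r$.
\end{example}

\begin{example}[No reset]
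Let $\phi_2=1$ and $Y>r$. Take $a(k)=k+1$, as in the simulation of \cite{AOH}, with no reset. Suppose that $z$ is bounded. For $t\ge t_s$ in phase $k$ we have $Y\le(\sup|e|)\ee^{-\lambda(t-t_k)}+r$, so the phases have bounded length. Hence $k\ge\gamma t$ for some $\gamma>0$ and all large $t$. Then $\rho\ge\Pi\ge\gamma t\,\ee^{-1/\gamma}\to\infty$, contradicting \eqref{F}. Every solution is therefore unbounded.
\end{example}

\begin{example}[Input coefficient unbounded in $t$]
Let $\phi_2=1+t$. Since $\rho\ge\delta$, the left-hand side of \eqref{F} tends to infinity as $I$ moves to the right. Every solution is unbounded, whatever the tuning.
\end{example}

\begin{example}[Large initial states]
Consider the time-invariant plant with $\dot\eta=-\eta+z^8$ and $\phi_2=1+\eta^4$. Take $\lambda_0=1$, $\varphi_0=z^8$, $\alpha_1(s)=s$ and $\Pi=0$, and fix any values of the other design parameters. Start from $\eta(0)=\bar\eta(0)=S\ee^{t_s}$ with $S$ large, so that $\bar\eta\equiv\eta$ and $\eta(t_s)\ge S$.

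Suppose that $\eta(T)\ge S>\eta(T+1)$ for some $T\ge t_s$. Since $\ee^t\eta$ is nondecreasing, $S/3\le\eta\le3S$ on $I=[T,T+1]$. Then \eqref{F} gives $F(Z)\ge\delta(S/3)^4$. As $F$ is an increasing cubic, $Z\ge S$ for large $S$. At the times in $I$ when $|z|\le S$, we have $\rho=\OO(S^2)$ and $|\dot z|=\OO(S^6)$. So $|z|\ge S/2$ on a part of $I$ of length at least $\gamma S^{-5}$, with $\gamma>0$ independent of $S$. Consequently
\[
\eta(T+1)\ge\ee^{-1}(S/2)^8\gamma S^{-5}>S
\]
for large $S$, a contradiction. Hence $\eta(t_s+j)\ge S$ for all integers $j\ge0$, and the $\eta$-equation gives $Z_\infty^8\ge S$. No fixed tuning bounds the residual oscillation for all initial states.
\end{example}

\section{Conclusions}

For plants of relative degree one, the convergence analysis of ESC via monitoring functions reduces to an estimate over two consecutive phases. It gives global finite-time reaching under the original assumptions. With $L_\Phi$ proportional to $\sqrt r$ and the additional hypotheses of Theorem~\ref{thm:main}(ii), it also gives boundedness and $\OO(r)$ oscillations for small $r$, semi-globally in general and globally for first-order plants. The unrestricted version of this second statement fails for the original monitoring function, and holds for its peak-holding variant with a bounded auxiliary gain. Whether a similar argument covers the time-scaled design for higher relative degree is left open.

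\begin{thebibliography}{99}
\small

\bibitem{KW} M. Krsti\'c and H.-H. Wang, Stability of extremum seeking feedback for general nonlinear dynamic systems, \emph{Automatica} 36 (2000).

\bibitem{TNM} Y. Tan, D. Ne\v{s}i\'c and I. Mareels, On non-local stability properties of extremum seeking control, \emph{Automatica} 42 (2006).

\bibitem{KU} S. K. Korovin and V. I. Utkin, Using sliding modes in static optimization and nonlinear programming, \emph{Automatica} 10 (1974).

\bibitem{OPH12} T. R. Oliveira, A. J. Peixoto and L. Hsu, Global real-time optimization by output-feedback extremum-seeking control with sliding modes, \emph{J. Franklin Inst.} 349 (2012).

\bibitem{OPNH} T. R. Oliveira, A. J. Peixoto, E. V. L. Nunes and L. Hsu, Control of uncertain nonlinear systems with arbitrary relative degree and unknown control direction using sliding modes, \emph{Int. J. Adapt. Control Signal Process.} 21 (2007).

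\bibitem{YHCL} L. Yan, L. Hsu, R. R. Costa and F. Lizarralde, A variable structure model reference robust control without a prior knowledge of high frequency gain sign, \emph{Automatica} 44 (2008).

\bibitem{OPH10} T. R. Oliveira, A. J. Peixoto and L. Hsu, Sliding mode control of uncertain multivariable nonlinear systems with unknown control direction via switching and monitoring function, \emph{IEEE Trans. Automat. Control} 55 (2010).

\bibitem{AOH} N. O. Aminde, T. R. Oliveira and L. Hsu, Global output-feedback extremum seeking control with source seeking experiments, arXiv:2405.15879 (2024).

\bibitem{AOH13} N. O. Aminde, T. R. Oliveira and L. Hsu, Global output-feedback extremum seeking control via monitoring functions, \emph{Proc. 52nd IEEE Conf. Decision and Control} (2013).

\bibitem{MMG} A. S. Morse, D. Q. Mayne and G. C. Goodwin, Applications of hysteresis switching in parameter adaptive control, \emph{IEEE Trans. Automat. Control} 37 (1992).

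\bibitem{HLM} J. P. Hespanha, D. Liberzon and A. S. Morse, Bounds on the number of switchings with scale-independent hysteresis: applications to supervisory control, \emph{Proc. 39th IEEE Conf. Decision and Control} (2000).

\bibitem{DL} C. S. Draper and Y. T. Li, \emph{Principles of Optimalizing Control Systems and an Application to the Internal Combustion Engine}, ASME (1951).

\bibitem{TS} H. S. Tsien and S. Serdengecti, Analysis of peak-holding optimalizing control, \emph{J. Aeronautical Sciences} 22 (1955).

\bibitem{AORH} N. O. Aminde, T. R. Oliveira, V. H. P. Rodrigues and L. Hsu, Dither-free multivariable extremum seeking control via sliding mode and cyclic search, arXiv:2612.14142 (2026).

\bibitem{F} A. F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}, Kluwer (1988).

\end{thebibliography}

\end{document}
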